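# A Trust Region Method for Nonlinear Inequalities with Polynomial Smoothed Evaluation Complexity and No Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized trust region method for twice continuously differentiable inequalities. It minimizes a second-order model globally at each step. For every system, each infeasible accumulation point is a KKT point of the associated restoration problem and satisfies second-order necessary conditions.

The main result concerns a system whose constraints are perturbed by independent random affine functions, with Gaussian or uniform coefficients. We assume that the Hessians are Lipschitz continuous and that the first phase of the method stays in a ball. With probability at least $1-\delta$, the method then finds a strictly feasible point, or converges with R-order $3/2$ to a strict local solution of the restoration problem. The number of evaluations before it stops or reaches this rate is polynomial in both dimensions, the radius of the ball, the smoothness bounds, the inverse noise level and $1/\delta$. No constraint qualification, strict complementarity or growth condition is assumed. The bound counts evaluations and subproblems, and does not bound running time.

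**Keywords** nonlinear inequalities, feasibility restoration, trust region, global convergence, smoothed analysis.

## 1 Introduction

We seek a point $x\in\mathbb R^n$ satisfying

$$c_i(x)\le 0,\qquad i=1,\dots,m. \tag{1.1}$$

Put $[t]_+=\max\{0,t\}$, $h(w)=\sum_i[w_i]_+$ and $\mathcal V(x)=\{i:c_i(x)>0\}$. If a local method ends at an infeasible point $x^*$, one would like $x^*$ to be a local solution of the restoration problem

$$P\quad\left\{\begin{array}{ll}\text{minimize}&\sum_{i\in\mathcal V(x^*)}c_i(x)\\[2pt] \text{subject to}&c_i(x)\le0,\quad i\notin\mathcal V(x^*).\end{array}\right.$$

Following Fletcher and Leyffer [12], Chin [7] proposed a trust region SQP method based on Problem $P$. The main theorem of [7] assumes bounded iterates, bounded model Hessians and a supplementary condition on the predicted reduction. It lists four outcomes:

- (A) a feasible iterate;
- (B) an iterate that is a KKT point of $P$;
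- (C) a feasible accumulation point;
- (D) an accumulation point that is a KKT point of $P$ or violates the strict Mangasarian–Fromovitz constraint qualification (SMFCQ).

In case (C) no feasible point need ever be produced. In cases (B) and (D) the point need not solve $P$ locally. No bound on the work is given.

Several of these gaps have been narrowed. Trust region methods for composite functions reach stationary points of $h(c(x))$ without a constraint qualification (Yuan [18], Burke and Engle [4]). Cartis, Gould and Toint obtain approximate first-order points in $O(\varepsilon^{-2})$ evaluations [5] and approximate second-order points in $O(\varepsilon^{-3})$ evaluations [6]. These are necessary conditions, and such points need not lie near a local solution.

Stronger conclusions have required regularity. Mayne, Polak and Heunis [14] obtain finite termination from a condition on the constraint gradients. Anitescu [1] proves local superlinear convergence under quadratic growth and the Mangasarian–Fromovitz condition. Gebken and Ulbrich [13] enclose minimizers of max-type functions under growth and nondegeneracy conditions.

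Regularity holds for almost all perturbations in several settings (Spingarn and Rockafellar [16], Davis and Drusvyatskiy [10]), but those results give no complexity bound. Smoothed analysis, introduced by Spielman and Teng [15], asks for such a bound after a small random perturbation of arbitrary data. Cortild and Cartis [9] have recently developed it for convex and gradient-dominated minimization.

Our main result, Theorem 2, is a polynomial smoothed bound for the nonconvex system (1.1). Suppose that the constant and linear coefficients of the constraints carry independent noise of size $\gamma$. Suppose also that the first phase of the method stays inside a ball of radius $D$, on which values, gradients and Lipschitz constants of Hessians are at most $L$. With probability at least $1-\delta$,

$$\operatorname{poly}(n,m,L,D,1/\gamma,1/\delta)+O(\log\log(1/\varepsilon))$$

evaluations yield a strictly feasible point or a point within distance $\varepsilon$ of a strict local solution of $P$. On this event outcome (C) and the SMFCQ alternative are not needed, and the KKT point is a true local solution. We know of no published bound of this kind for nonconvex inequalities. Theorem 1 complements it by a convergence statement for every system, perturbed or not.

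The difficulty is that (1.1) has no objective function to perturb. Noise in a constraint acts linearly on the violation only while that constraint stays violated. We therefore approach the given system through a random sequence of progressively looser systems, along which the set of significantly violated constraints can only shrink. The set is unchanged at most stages, and the given system is placed at a random stage. Within a stage, a random walk in the gradient of one violated constraint produces quadratic growth. A random drift in the constraints outside the set makes a penalty function exact.

Several ingredients come from earlier work. The composite Taylor model is that of [6], and Theorem 1 uses the standard trust region argument. Lemma 3 is akin to the local analysis in [1]. Lemma 4 is a continuous relative of the isolation lemmas of Beier and Vöcking [2]. It treats one coordinate at a time, as Suggala and Netrapalli [17] do, and its last part quantifies Clarke's observation [8] that almost every right-hand side gives a calm problem. Randomized homotopies appear in Beltrán and Pardo [3], and random-walk perturbations in Devroye, Lugosi and Neu [11].

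We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The Jacobian is $\nabla c(x)^T$, and the starting point is the origin. For an affine map $u:\mathbb R^n\to\mathbb R^m$, $|u|$ is the sum of the absolute values of its $m(n+1)$ coefficients. One *evaluation* returns $c$ and its first two derivatives at one point.

## 2 Algorithmic Description

We first explain why the subproblem of [7] is replaced. Consider

$$c_1(x)=x_1,\qquad c_2(x)=2-\tfrac78x_1+\tfrac18x_2 .$$

Run the method of [7] from $(\frac43,\frac43)$ with zero model Hessians, and with initial and reset radius $1$. At $(t,t)$, where $0<t\le\frac43$, the step is $(-\rho,-\rho)$. The predicted reduction is $\rho/4$ and the actual reduction is $\min\{t,\rho\}-3\rho/4$.

If $t=\frac43 4^{-k}$, all radii $\rho\ge2\cdot4^{-k}$ are rejected and $\rho=4^{-k}$ is accepted, so $t$ becomes $t/4$. The iterates tend to the origin. There the only active gradient is $(1,0)$, so SMFCQ holds, but the origin is not a KKT point of $P$. Thus Theorem 2 of [7] does not hold as stated.

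For $V\subseteq\{1,\dots,m\}$ and $\mu\ge1$ define

$$\Phi_V(w)=\sum_{i\in V}w_i+\mu\sum_{i\notin V}[w_i]_+ .$$

If $V=\mathcal V(x^*)$, then $\Phi_V(c(x))$ is the $\ell_1$ penalty function of $P$. Also $\Phi_\emptyset=\mu h$. For a system $g$ our subproblem is

$$Q(g,x,V,\rho)\quad\left\{\begin{array}{ll}\text{minimize}&q(d)=\Phi_V\big(g(x)+\nabla g(x)^Td+\tfrac12\nabla^2g(x)[d,d]\big)\\[2pt] \text{subject to}&\|d\|\le\rho .\end{array}\right.$$

By its solution we mean the lexicographically least global minimizer. With slack variables it is a nonconvex quadratically constrained program. Like the indefinite QP of [7], it is NP-hard in general.

The user supplies $\sigma\in(0,\frac12]$ and an integer $\nu\ge2$. The other parameters are

$$\theta=\nu^{-2},\quad \beta=\nu^{-3},\quad \mu=\nu^{5},\quad r=\nu^{-15},\quad \tau=\nu^{-24},\quad \omega=\nu^{-44},\quad N=\nu^{40}. \tag{2.1}$$

The following procedure tracks a random sequence of systems that ends at $g$. All random draws are independent.

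**Procedure Walk$(g,z,V)$**

**W1** If $V=\emptyset$, return $z$. Otherwise let $j=\min V$ and draw $T$ uniformly from $\{1,\dots,N\}$. For $t=1,\dots,N$ draw

- $\xi_t\in\mathbb R^n$, with independent coordinates of density $\exp(-|s|/\tau)/(2\tau)$;
- $\kappa_t$, exponentially distributed with mean $\omega$.

Let $u_t$ be the affine map with component $j$ equal to $\xi_t^Tx$, components $i\notin V$ equal to $-\kappa_t$, and all other components zero. Put $U_0=0$ and $U_t=u_1+\dots+u_t$.

**W2** If $\max_{t\le N}|U_t|>\beta/2$, return $z$. Otherwise define $g^t=g-U_T+U_t$, and set $y_0=z$ and $t=0$.

**W3** If $t=T-1$, or if $g^t_i(y_t)\le\theta/2$ for some $i\in V$, return $y_t$.

**W4** Let $d$ solve $Q(g^{t+1},y_t,V,r)$. Set $y_{t+1}=y_t+d$ if $\Phi_V(g^{t+1}(y_t+d))\le\Phi_V(g^{t+1}(z))$, and $y_{t+1}=z$ otherwise. Increase $t$ by one and go to W3.

We call $z$ and the points $y_t$ the *retained* points.

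**Randomized Restoration Algorithm**

**Step 1** Draw $K$ uniformly from $\{1,\dots,\nu\}$. Draw affine maps $\zeta_1,\dots,\zeta_\nu$ with independent coefficients. The linear coefficients are uniform on $[-\beta,\beta]$ and the constant ones on $[-3\theta-\beta,-3\theta+\beta]$. For $0\le s\le K$ put
$$c^s=c-\zeta_{s+1}-\dots-\zeta_K .$$

**Step 2** Starting from $z_0=0$, and writing $V_s=\{i:c^s_i(z_s)>\theta\}$, compute
$$z_s=\text{Walk}(c^s,z_{s-1},V_{s-1}),\qquad s=1,\dots,K.$$
Set $x_0=z_K$, $V=V_K$, $\rho=r/2$ and $k=0$.

**Step 3** If $c(x_k)\le0$, STOP.

**Step 4** Suppose $V\ne\emptyset$. If $c_i(x_k)\le\theta/2$ for some $i\in V$, or $c_i(x_k)>2^{-k}$ for some $i\notin V$, set $V=\emptyset$ and $\rho=r/2$.

**Step 5** Let $d$ solve $Q(c,x_k,V,\rho)$. With $F=\Phi_V\circ c$, put
$$\Delta q=q(0)-q(d),\qquad \Delta F=F(x_k)-F(x_k+d).$$

**Step 6** If $\Delta q>0$ and $\Delta F\ge\sigma\Delta q$, set $x_{k+1}=x_k+d$ and $\rho=r/2$. Otherwise set $x_{k+1}=x_k$ and halve $\rho$. Increase $k$ by one and go to Step 3.

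Steps 1 and 2 form the first phase. All its systems differ from $c$ by known affine maps, so it uses at most $\nu^{41}$ evaluations and subproblems. Each later iteration uses one of each. The method has access only to $c$, and never to the unperturbed system. An eventually constant sequence $\{x_k\}$ takes the place of outcome (B).

## 3 Global Convergence

**Standard Assumption**

**(A1)** The functions $c_i$ are twice continuously differentiable on $\mathbb R^n$.

We begin with a familiar optimality lemma. Fix $V$ and let $F=\Phi_V\circ c$. Then $F(x)=\max_{\lambda\in Y}\lambda^Tc(x)$, where

$$Y=\{\lambda:\ \lambda_i=1\ (i\in V),\quad 0\le\lambda_i\le\mu\ (i\notin V)\}.$$

Given $\bar x$, let $Y_0$ be the face of $Y$ that maximizes $\lambda^Tc(\bar x)$, and let $\Lambda=\{\lambda\in Y_0:\nabla c(\bar x)\lambda=0\}$.

**Lemma 1** *Let (A1) hold. Suppose there is no $\eta>0$ such that*

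$$F(\bar x)-\min_{B(\bar x,\rho)}F\ge2\eta\rho^2\quad\text{for all small }\rho>0. \tag{3.1}$$

*Then $\Lambda\neq\emptyset$, and $\max_{\lambda\in\Lambda}\lambda^T\nabla^2c(\bar x)[s,s]\ge0$ whenever $F'(\bar x;s)\le0$.*

**Proof** All derivatives are taken at $\bar x$. We have $F'(\bar x;s)=\max_{\lambda\in Y_0}\lambda^T\nabla c^Ts$. If $\Lambda=\emptyset$, separating the origin from the polytope $\nabla c\,Y_0$ gives $s$ with $F'(\bar x;s)<0$. This implies (3.1), so $\Lambda\ne\emptyset$.

Now let $F'(\bar x;s)\le0$. Since $\Lambda\neq\emptyset$, this derivative is zero. Put $Y_1=\{\lambda\in Y_0:\lambda^T\nabla c^Ts=0\}$, which contains $\Lambda$. Expanding $\lambda^Tc$ at each vertex of $Y$ gives, as $t\downarrow0$,

$$F(\bar x+ts+t^2w)=F(\bar x)+t^2\max_{\lambda\in Y_1}\lambda^T\big(\nabla c^Tw+\tfrac12\nabla^2c[s,s]\big)+o(t^2).$$

By linear programming duality, the infimum over $w$ of this maximum is $\frac12\max_{\lambda\in\Lambda}\lambda^T\nabla^2c[s,s]$. If it were negative, a suitable $w$ and $t=\rho/(2\|s\|)$ would give (3.1). *q.e.d.*

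**Theorem 1** *Let (A1) hold, and let the random draws take any values. Either the algorithm stops at a feasible point, or every accumulation point $\bar x$ of $\{x_k\}$ is feasible or is a KKT point of $P$ with $x^*=\bar x$.*

*In the last case, suppose that $\sum_{i\in\mathcal V(\bar x)}\nabla c_i(\bar x)^Ts\le0$ and that $\nabla c_i(\bar x)^Ts\le0$ for all active $i$. Then some KKT multiplier gives the Lagrangian of $P$ nonnegative curvature along $s$.*

**Proof** Suppose the algorithm does not stop. The set $V$ changes at most once. Thereafter $F$ is fixed and $F(x_k)$ decreases to $F(\bar x)$.

Assume (3.1). Since the Hessians are continuous, we can choose $\hat\rho=2^{-l}r$ with $l\ge1$, and then a neighbourhood $\mathcal N$ of $\bar x$, so that for $x\in\mathcal N$

$$F(x)-\min_{B(x,\hat\rho)}F\ge\eta\hat\rho^2,\qquad |F(x+d)-q(d)|\le\tfrac14\eta\hat\rho^2\quad(\|d\|\le\hat\rho).$$

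At such a point, $\Delta q\ge\frac34\eta\hat\rho^2$ for all $\rho\ge\hat\rho$, and $\Delta F\ge\frac23\Delta q$ for $\rho=\hat\rho$. The radius starts at $r/2$ at every new point and after a change of $V$. Each visit to $\mathcal N$ therefore leads, within $l$ iterations, to a reduction of at least $\frac34\sigma\eta\hat\rho^2$. There are infinitely many visits, which is a contradiction. Hence Lemma 1 applies.

Let $\bar x$ be infeasible. If the final $V$ is empty, the elements of $\Lambda/\mu$ give KKT multipliers of $P$. Otherwise Step 4 ensures that $\mathcal V(\bar x)=V$, and the elements of $\Lambda$ give KKT multipliers. In both cases the stated directions satisfy $F'(\bar x;s)\le0$. *q.e.d.*

Strict local solutions cannot be promised for every system. The constraint $1+[\|x\|^2-1]_+^3\le0$ has no feasible point, and its restoration problem has no strict local solution. We now introduce the perturbation. Fix $D,L\ge1$ and put $\mathcal S=B(0,D)$.

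**Supplementary Assumptions**

**(A2)** All points retained in the first phase have norm at most $D-1$.

**(A3)** On $\mathcal S$, each $c_i$ satisfies $|c_i|\le L$ and $\|\nabla c_i\|\le L$, and $\nabla^2c_i$ is $L$-Lipschitz.

**(A4)** We have $c=\bar c+a$, where $\bar c$ is fixed and $a$ is a random affine map, independent of the algorithm's draws. Its coefficients are independent, and are all $N(0,\gamma^2)$ or all uniform on $[-\gamma,\gamma]$.

Under (A4), conditions (A2) and (A3) are events, and Theorem 2 allows them to fail. For either distribution and any fixed affine map $u$, the total variation distance satisfies

$$d_{TV}(a,a+u)\le |u|/(2\gamma). \tag{3.2}$$

The same holds for $\zeta_s$, with $\beta$ in place of $\gamma$.

Until Theorem 2 we assume $\nu\ge\max\{4nD,170mL\}$. For $x\in\mathcal S$ we then have

$$\|u(x)\|_1\le D|u|,\qquad D\beta\le\theta/4,\qquad -4\theta\le\zeta_{s,i}(x)\le-2\theta,\qquad|\zeta_s|\le4m\theta. \tag{3.3}$$

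If the Hessians of $g$ are $L$-Lipschitz on $\mathcal S$ and $x,x+d\in\mathcal S$, Taylor's theorem gives

$$|\Phi_V(g(x+d))-q(d)|\le M\|d\|^3,\qquad M=\mu mL/6. \tag{3.4}$$

Adding an affine map to $g$ does not affect this bound. Put $\alpha=12Mr=2mL\nu^{-10}$.

Call $(g,z,V)$ *admissible* if the following hold:

- on $\mathcal S$, $|g_i|\le2L$, $\|\nabla g_i\|\le2L$ and $\nabla^2g_i$ is $L$-Lipschitz for every $i$;
- $\|z\|\le D-1$, and $g_i(z)\le-\theta$ for $i\notin V$.

The next lemma shows that a walk creates no significant new violation.

**Lemma 2** *Let $(g,z,V)$ be admissible. If the points $y_0,\dots,y_t$ of Walk$(g,z,V)$ lie in $\mathcal S$, then*

$$h(g(y_t))\le h(g(z))+\theta,\qquad g_i(y_t)\le\theta\quad(i\notin V).$$

**Proof** The claim is clear if $y_t=z$, so let $y_t=y_{t-1}+d$. By W2 and (3.3), any two of $g,g^0,\dots,g^T$ differ on $\mathcal S$ by at most $\theta/4$ in the $\ell_1$ norm. Their component gradients have norm at most $3L$. Since W3 did not return $y_{t-1}$,

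$$g^t_i(y_t)>\theta/2-\theta/4-3Lr>0\qquad(i\in V).$$

Hence $\Phi_V(g^t(y_t))$ is at least $h(g^t(y_t))$, and at least $\mu[g^t_i(y_t)]_+$ for each $i\notin V$.

On the other hand $g^t_i(z)\le0$ for $i\notin V$, so W4 gives

$$\Phi_V(g^t(y_t))\le\sum_{i\in V}g^t_i(z)\le h(g(z))+\theta/4\le3mL.$$

Thus $h(g(y_t))\le h(g(z))+\theta/2$, and $g_i(y_t)\le\theta/4+3mL/\mu\le\theta$ for $i\notin V$. *q.e.d.*

**Remark** Given (A3), a condition on the data guarantees (A2). Up to and including the first retained point of norm greater than $D-1$, Lemma 2 and (3.3) show that a point $y$ retained at stage $s$ satisfies

$$h(c(y))\le h(c^s(y))\le h(c^0(0))+s\theta\le h(c(0))+5m/\nu .$$

So (A2) holds whenever $h(c(x))>h(c(0))+1$ for $D-1<\|x\|\le D$. In particular, suppose that $h\circ\bar c$ is coercive and $\bar c$ has locally Lipschitz Hessians. Then there are $D$ and $L$, depending only on $\bar c$, for which (A2) and (A3) always hold under uniform noise with $\gamma\le1/(2m(n+1)D)$.

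Call $z$ a *trap* for $(g,V)$ if $\|z\|\le D-1$ and there is $x^*\in B(z,r/4)$ such that $g_i(x^*)\le0$ for $i\notin V$ and

$$\Phi_V(g(x))\ge\Phi_V(g(x^*))+\alpha\|x-x^*\|^2\qquad(x\in B(z,r)). \tag{3.5}$$

From a trap the second phase converges rapidly.

**Lemma 3** *Suppose that $\|\nabla c_i\|\le2L$ and $\nabla^2c_i$ is $L$-Lipschitz on $\mathcal S$ for every $i$. Let $V_K\neq\emptyset$, and let $x_0$ be a trap for $(c,V_K)$. Then $\mathcal V(x^*)=V_K$, Step 4 never changes $V$, and*

$$\|x_k-x^*\|\le r\,4^{-(3/2)^k}\qquad(k\ge0). \tag{3.6}$$

**Proof** For $i\in V_K$ we have $c_i>\theta-2Lr>\theta/2$ on $B(x_0,r)$. Hence $\mathcal V(x^*)=V_K$.

Suppose inductively that $V=V_K$, that $e=\|x_k-x^*\|\le3^{-k}r/4$, and that $\rho=r/2$ unless $e=0$. For $i\notin V$ we have $c_i(x_k)\le2Le\le2^{-k}$, so Steps 3 and 4 have no effect.

The ball $B(x_k,\rho)$ contains $x^*$ and lies in $B(x_0,r)$. Put $e_+=\|x_k+d-x^*\|$. Since $q(d)\le q(x^*-x_k)$, inequalities (3.4) and (3.5) give

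$$12r\,e_+^2\le e^3+\|d\|^3\le\tfrac34r(e+e_+)^2 .$$

The second inequality uses $e\le r/4$ and $\|d\|\le\min\{r/2,e+e_+\}$. It follows that $e_+\le e/3$, so $\|d\|^3\le3e^3$. The first inequality now gives $e_+/r\le(e/r)^{3/2}$.

If $e=0$, then $d=0$ and the iterate stays at $x^*$. Otherwise

$$\Delta q\ge\alpha e^2-Me^3\ge47Me^3>0,\qquad\Delta F\ge\Delta q-3Me^3\ge\sigma\Delta q,$$

so the step is accepted. This completes the induction and proves (3.6). *q.e.d.*

It remains to show that traps are found. We first examine a single random increment.

**Lemma 4** *Let $f$ and finitely many functions $g_i$ be continuous on $B=B(y,r)$. Define*

$$F_{\xi,\kappa}(x)=f(x)+\xi^T(x-y)+\mu\sum_i[g_i(x)-\kappa]_+,\qquad \psi(\xi,\kappa)=F_{0,0}(y)-\min_BF_{\xi,\kappa}.$$

*Draw $\xi$ and $\kappa$ as in W1. Except with probability at most*

$$\frac{4n^2\alpha r}{\tau}+\Big(\frac{24n}{\tau r}+\frac1{\mu\omega}\Big)\mathbb E\psi, \tag{3.7}$$

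*a minimizer $x^*$ of $F_{\xi,\kappa}$ on $B$ satisfies*

1. *$F_{\xi,\kappa}(x)\ge F_{\xi,\kappa}(x^*)+\alpha\|x-x^*\|^2$ for all $x\in B$;*
2. *$\|x^*-y\|\le r/4$;*
3. *$g_i(x^*)\le\kappa$ for all $i$.*

**Proof** For $\kappa\ge0$ we have $\psi\ge0$. The function $\psi$ is convex and $r$-Lipschitz in $\xi$, and it is nondecreasing and Lipschitz in $\kappa$. Write $\Gamma(x)=F_{\xi,\kappa}(x)-\min_BF_{\xi,\kappa}$. For each coordinate vector $\mathbf e_l$ and each $x\in B$,

$$\psi(\xi+t\mathbf e_l,\kappa)\ge\psi(\xi,\kappa)-\Gamma(x)-t(x_l-y_l). \tag{3.8}$$

*Property 1.* Fix $\kappa$ and all coordinates of $\xi$ except $\xi_l$, and let $\varphi$ be the resulting convex function of one variable. Its second derivative is a nonnegative measure $\varphi''$ of mass at most $2r$.

Put $A=1/(2n\alpha)$, and let $O$ be the union of the bounded open intervals $I$ with $\varphi''(I)>A|I|$. Any compact subset of $O$ is covered by finitely many of these intervals, with no point in more than two of them. Thus $|O|\le4r/A$. The density of $\xi_l$ is at most $1/(2\tau)$, so

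$$\Pr(\xi_l\in O)\le4n\alpha r/\tau .$$

If $\xi_l\notin O$, then $\varphi$ is differentiable at $\xi_l$, and

$$\varphi(\xi_l+t)\le\varphi(\xi_l)+t\varphi'(\xi_l)+\tfrac12At^2\qquad(t\in\mathbb R).$$

Taking $x=x^*$ in (3.8) shows that $\varphi'(\xi_l)=y_l-x_l^*$. For general $x$, (3.8) then gives $\Gamma(x)\ge t(x_l^*-x_l)-\frac12At^2$ for all $t$. Hence $\Gamma(x)\ge n\alpha(x_l-x_l^*)^2$. Except with probability $4n^2\alpha r/\tau$ this holds for every $l$, and averaging over $l$ gives property 1.

*Property 2.* By (3.8) and $\psi\ge0$, every minimizer satisfies

$$\tau|x_l^*-y_l|\le\psi(\xi+\tau\mathbf e_l,\kappa)+\psi(\xi-\tau\mathbf e_l,\kappa).$$

A shift by $\pm\tau\mathbf e_l$ changes the density of $\xi$ by a factor less than $3$. The right side therefore has expectation at most $6\,\mathbb E\psi$. Summing over $l$ and using Markov's inequality, property 2 fails with probability at most $24n\,\mathbb E\psi/(\tau r)$.

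*Property 3.* If some minimizer has $g_i(x^*)>\kappa$, then $\psi(\xi,\kappa+t)\ge\psi(\xi,\kappa)+\mu t$ for small $t>0$. Since $\partial_\kappa\psi\ge0$ almost everywhere, this event has probability at most $\mathbb E\,\partial_\kappa\psi/\mu$. Integration by parts against the exponential density gives

$$\mathbb E\,\partial_\kappa\psi=\frac{\mathbb E[\psi(\xi,\kappa)-\psi(\xi,0)]}{\omega}\le\frac{\mathbb E\psi}{\omega}.$$

Adding the three bounds gives (3.7). *q.e.d.*

Along a walk, $\psi$ is small on average because the linear perturbations have mean zero and the drift cannot increase the penalty. The next lemma makes this precise.

**Lemma 5** *Fix $\hat g$, $z$ and $V\ne\emptyset$. Let $g=\hat g+\zeta$, with $\zeta$ distributed as in Step 1, and suppose that $(g,z,V)$ is admissible for every value of $\zeta$. Let $z'=\mathrm{Walk}(g,z,V)$. The probability that the following all hold is at most $168n^2mL/\nu$:*

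- *(a) every retained point has norm at most $D-1$;*
- *(b) $g_i(z')>\theta$ for all $i\in V$;*
- *(c) $z'$ is not a trap for $(g,V)$.*

**Proof** Apply Doob's $L^2$ inequality to each coordinate of $\xi_1+\dots+\xi_t$. This gives

$$\mathbb E\max_{t\le N}|U_t|\le2n\tau\sqrt{2N}+mN\omega\le4nm\,\nu^{-4}. \tag{3.9}$$

*Change of experiment.* Replace the input $g=\hat g+\zeta$ by $g=\hat g+\zeta+U_T$. Condition on the draws in W1 and apply (3.2) to $\zeta$. The probability of any event determined by the input and those draws changes by at most $\mathbb E|U_T|/(2\beta)\le2nm/\nu$. We work in the new experiment, in which

$$g^t=\hat g+\zeta+U_t,\qquad g=g^T .$$

Run the recursion W4 for these systems, ignoring both $T$ and the test in W2. Stop at the first index $t^*$ at which $t=N$, or $\|y_t\|>D-1$, or $\min_{i\in V}g^t_i(y_t)\le\theta/2$. This process is independent of $T$. The event $\{t\le t^*\}$ and, on it, the pair $(g^{t-1},y_{t-1})$ are determined by $\zeta,u_1,\dots,u_{t-1}$.

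By (3.9), W2 returns $z$ with probability at most $8nm/\nu$. Suppose that it does not, and that (a) and (b) hold. The second test in W3 cannot hold at $z'$, since it would give $\min_{i\in V}g_i(z')\le3\theta/4$. Therefore $z'=y_{T-1}$ and $T\le t^*$. It remains to bound

$$\pi=\frac1N\sum_{t=1}^N\Pr\big(t\le t^*,\ y_{t-1}\text{ is not a trap for }(g^t,V)\big).$$

*Total reduction.* Put $E_t=\Phi_V(g^t(y_t))$. For $1\le t\le t^*$ let

$$\psi_t=E_{t-1}+\xi_t^Ty_{t-1}-\min_{x\in B(y_{t-1},r)}\Phi_V(g^t(x)),$$

and put $\psi_t=0$ for $t>t^*$. For $t\le t^*$ this is the quantity $\psi(\xi_t,\kappa_t)$ of Lemma 4, with $y=y_{t-1}$, $f=\sum_{i\in V}g^{t-1}_i$ and the functions $g_i^{t-1}$, $i\notin V$.

The ball $B(y_{t-1},r)$ lies in $\mathcal S$. Thus (3.4) and W4 give

$$E_t\le E_{t-1}+\xi_t^Ty_{t-1}-\psi_t+2Mr^3\qquad(1\le t\le t^*).$$

The sum of the terms $\xi_t^Ty_{t-1}$ over $t\le t^*$ has expectation zero. Since $(g^0,z,V)$ is admissible and $y_{t^*}\in\mathcal S$,

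$$E_0\le2mL,\qquad E_{t^*}\ge-2mL-D\max_{t\le N}|U_t|.$$

Also $2Mr^3N=mL/3$, and $D\,\mathbb E\max_t|U_t|\le1$ by (3.9). Summation yields

$$\sum_{t=1}^N\mathbb E\psi_t\le6mL. \tag{3.10}$$

*Probability of a trap.* Apply Lemma 4 conditionally on $\zeta,u_1,\dots,u_{t-1}$. Its three properties say that $y_{t-1}$ is a trap for $(g^t,V)$. From (2.1),

$$\alpha r/\tau=2mL/\nu,\qquad \tau rN=\mu\omega N=\nu .$$

Hence (3.7) and (3.10) give

$$\pi\le\frac{8n^2mL+6(24n+1)mL}{\nu}\le\frac{158n^2mL}{\nu}.$$

Adding $2nm/\nu$ and $8nm/\nu$ completes the proof. *q.e.d.*

We can now prove the main result. The four outcomes of Section 1 are replaced by two.

**(A′)** The algorithm stops at $x_0$, and $c_i(x_0)\le-\nu^{-2}$ for all $i$.

**(B′)** The iterates converge at the rate (3.6) to an infeasible point $x^*$ that is a KKT point and a strict local solution of $P$. Every $x\in B(x^*,3r/4)$ that is feasible for $P$ satisfies

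$$\sum_{i\in\mathcal V(x^*)}c_i(x)\ge\sum_{i\in\mathcal V(x^*)}c_i(x^*)+\alpha\|x-x^*\|^2 .$$

**Theorem 2** *Let (A1) and (A4) hold, and let $\nu\ge4nD$. Let $p$ be the sum of the probabilities that (A2) fails and that (A3) fails. Then (A′) or (B′) occurs with probability at least*

$$1-p-\frac{170\,n^2mL+2m/\gamma}{\nu},$$

*where the probability is over the perturbation and the algorithm's draws.*

*In particular, for $\delta\in(0,1)$ take*

$$\nu=\Big\lceil\max\Big\{4nD,\ \frac{170\,n^2mL+2m/\gamma}{\delta}\Big\}\Big\rceil .$$

*With probability at least $1-p-\delta$, the following holds for all $\varepsilon\in(0,\frac14)$ simultaneously. Within*

$$\nu^{41}+\big\lceil\log_{3/2}\log_4(1/\varepsilon)\big\rceil$$

*evaluations, the algorithm finds a strictly feasible point or a point within distance $\varepsilon$ of a strict local solution of $P$.*

**Proof** We may assume $\nu\ge170mL$, since otherwise the bound is trivial. Let $\mathcal E$ be the event that (A2) holds but neither (A′) nor (B′) occurs.

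Replace the input by $\bar c+a+\zeta_1+\dots+\zeta_K$. Condition on all the algorithm's draws. By (3.2) and (3.3), this replacement changes $\Pr(\mathcal E)$ by at most

$$\frac{4m\theta\nu}{2\gamma}=\frac{2m}{\gamma\nu}.$$

In the new experiment $c^0=\bar c+a$ is independent of those draws, and $c^s=c^{s-1}+\zeta_s$. Continue Step 2 up to $s=\nu$. The resulting process is independent of $K$, and the input is $c^K$.

The system $c^0$ has the law of the original input. At the cost of the probability that (A3) fails, we may therefore fix a system $c^0$ satisfying (A3). Every $c^s$ then satisfies the smoothness bounds in the definition of admissibility.

Let $\mathcal G_s$ be the event that all points retained in the first $s$ walks have norm at most $D-1$. On $\mathcal G_{s-1}$, (3.3) gives

$$c^s_i(z_{s-1})\le c_i^{s-1}(z_{s-1})-2\theta\le-\theta\qquad(i\notin V_{s-1}). \tag{3.11}$$

So $(c^s,z_{s-1},V_{s-1})$ is admissible for every value of $\zeta_s$. By Lemma 2, $V_s\subseteq V_{s-1}$ on $\mathcal G_s$. The events $\mathcal G_s$ decrease with $s$, so at most $m$ indices $s$ satisfy both $\mathcal G_s$ and $V_s\ne V_{s-1}$. Since $K$ is uniform and independent of the process,

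$$\Pr(\mathcal G_K,\ V_K\ne V_{K-1})\le m/\nu. \tag{3.12}$$

Next apply Lemma 5 at stage $s$, conditionally on the earlier stages, and average over $s$. This gives

$$\Pr\big(\mathcal G_K,\ V_K=V_{K-1}\neq\emptyset,\ z_K\text{ is not a trap for }(c^K,V_K)\big)\le168n^2mL/\nu. \tag{3.13}$$

Suppose that $\mathcal G_K$, which is (A2), holds and that neither event in (3.12) and (3.13) occurs. There are two cases.

If $V_{K-1}=\emptyset$, then $x_0=z_{K-1}$, and (3.11) gives (A′).

Otherwise $V_K\ne\emptyset$ and $x_0$ is a trap. Lemma 3 gives (3.6) and $\mathcal V(x^*)=V_K$. On the feasible set of $P$, the penalty function equals the objective, so (3.5) gives the growth inequality. By Theorem 1, $x^*$ is a KKT point. Thus (B′) holds.

In the original experiment we conclude that

$$\Pr(\mathcal E)\le\Pr(\text{(A3) fails})+\frac{168n^2mL+m+2m/\gamma}{\nu}.$$

Adding the probability that (A2) fails proves the first assertion. The evaluation bound follows from the length of the first phase and (3.6). *q.e.d.*

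## 4 Conclusion

For every twice continuously differentiable system, the method has only feasible points and KKT points of $P$ as accumulation points. Under independent affine noise, Lipschitz Hessians and a bounded first phase, polynomially many evaluations suffice with high probability. They produce a strictly feasible point or start superlinear convergence to a strict local solution of $P$. Quadratic growth and exactness of the penalty are derived in the proof, and no rank condition on the Jacobian is used.

The result has limits. The subproblems are quadratically constrained and must be solved globally, so we obtain no polynomial running time. The exponent $41$ has not been optimized, and the parameters (2.1) are not intended for computation. An equation written as two opposite inequalities is covered by Theorem 1, but the independent noise in Theorem 2 does not preserve such a pair.

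Finally, our conclusions concern Problem $P$, as does the main theorem of [7]. The limit in (B′) locally minimizes the violation with weights $1$ and $\mu$, but it need not minimize $h(c(x))$ itself. The two notions differ: for $c_1=x$ and $c_2=1-2x$, the origin solves $P$ although $h(c(x))$ decreases to its right. We do not know whether Theorem 2 has a counterpart for the unweighted violation under affine noise alone.
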